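# On Distributionally Robust Multistage Convex Optimization in Parallel: Batched Algorithms and the Trade-off between Rounds and Oracle Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the oracle complexity of Lipschitz-regularized distributionally robust multistage convex optimization (DR-MCO) when single stage subproblems are solved exactly and submitted in $R$ parallel rounds. For a fixed number $T\ge3$ of stages and a fixed state dimension $d$, we determine the exponent of the accuracy $\varepsilon$ for every $R$. If $R\le T-2$, the optimal number of evaluations is $\exp(\Theta(\varepsilon^{-d/2}))$. If $R=T-1+k$ with $0\le k\le T-3$, it is $\varepsilon^{-d/(2-2^{-k})}$ up to a logarithmic factor. At $R=2T-3$ it becomes $\Theta(\varepsilon^{-d/2})$, and further rounds do not improve this order. The last rate is attained in expectation by a randomized algorithm whose output is always correct. In comparison, the guarantee of Zhang and Sun for nonsequential dual dynamic programming is of order $\varepsilon^{-d}$, for both evaluations and rounds. Our lower bounds apply to all randomized algorithms in the oracle model.

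**Keywords:** distributionally robust optimization; multistage convex optimization; dual dynamic programming; parallel complexity; cutting plane algorithm

## 1 Introduction

In distributionally robust multistage convex optimization (DR-MCO), decisions are taken over $T$ stages, and the distribution of each stage's outcome is chosen adversarially from an ambiguity set. Multistage stochastic and robust convex programs are special cases. Under stagewise independence, one convex cost-to-go function per stage describes the future. Dual dynamic programming (DDP) approximates these functions by cuts obtained from single stage subproblems [16, 8].

Complexity bounds for DDP in the stochastic case were obtained in [10, 21] and extended beyond finite supports in [7]. Recently, bounds polynomial in $T$ were proved for random sampling [11], and dimension-free bounds, exponential in $T$, were proved under strong convexity [3]. The closest work is that of Zhang and Sun [20], who treat DR-MCO. Let the state space of stage $t$ have dimension $d_t$ and diameter $D_t$, let $M_t$ be its regularization factor, and let $\eta_1+\dots+\eta_{T-1}=\varepsilon$. Their nonsequential DDP algorithm (NDDP) reaches accuracy $\varepsilon$ within

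$$1+2\sum_{t=1}^{T-1}\Big(1+\frac{2M_tD_t}{\eta_t}\Big)^{d_t}\tag{1}$$

oracle evaluations [20, Theorem 2]. For their two algorithms and $d\ge3$, they also give a lower bound with exponent $d/2-1$.

Each evaluation of NDDP depends on the preceding one, so (1) is also its guarantee on the number of consecutive steps. Parallel versions of DDP have been studied computationally [2]. We ask how many evaluations are needed when only $R$ consecutive steps, or *rounds*, are allowed.

We work with the regularized problem of [20], Euclidean norms, and exact cuts, as produced by the oracle implementation in [20, Algorithm 1]. The first stage is known, and computation between rounds is not charged. Write $d,D,M$ for common values of $d_t,D_t,M_t$, and assume $\varepsilon\le MD$. Throughout, $c$ and $C$ denote positive absolute constants. Our contributions are the following.

1. We give an always correct randomized algorithm with two rounds per stage. Its expected number of evaluations is at most the sum of the square roots of the terms in (1), up to factors $C^{d_t}$ (Theorem 1). For $T\ge3$, a variant uses $2T-3$ rounds and at most $T(CTMD/\varepsilon)^{d/2}$ expected evaluations.
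2. We give a deterministic algorithm that uses $T-1+k$ rounds and has accuracy exponent $d/(2-2^{-k})$ (Theorem 2).
3. We prove lower bounds for every number of rounds (Theorem 3 and Proposition 3). Together with the upper bounds, they give the following trade-off for fixed $T\ge3$ and $d\ge1$ as $\varepsilon\to0$ (Theorem 4).

| Rounds $R$ | Optimal number of evaluations |
|---|---|
| $1\le R\le T-2$ | $\exp(\Theta(\varepsilon^{-d/2}))$ |
| $R=T-1+k$, $0\le k\le T-3$ | $\varepsilon^{-d/(2-2^{-k})}$, up to a factor $O(\ln(1/\varepsilon))$ |
| $R\ge2T-3$ | $\Theta(\varepsilon^{-d/2})$ |

Thus the exponent $d$ in (1) is the correct one for exactly $T-1$ rounds. Each further round lowers it, through $2d/3,\,4d/7,\dots$, until it drops to $d/2$ at $2T-3$ rounds. In the middle range, our bounds do not match in their dependence on $T$.

The exponent $d/2$ is classical in convex approximation [6, 5], and sandwich algorithms attain it sequentially for $d=1$ [19]. Our selection of states adapts the combination of Macbeath regions and Mahler volume used in polytope approximation [1]; see also [13]. There the convex body is given, whereas we must select states for a function that is only partly known. The accuracy schedule behind Theorem 2 has an analogue in batched bandit problems [15]. Lower bounds based on hidden objects that must be discovered in order go back to [14].

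Section 2 states the problem and develops approximation by batches of cuts. Section 3 presents the algorithms, then the upper bounds, and then the lower bounds. Section 4 discusses what remains open.

## 2 Formulations and Recursive Approximation

### 2.1 Problem Formulation

We use the model of [20]. Stage $t\ge2$ has a finite scenario set $\mathcal N(t)$ and a nonempty closed convex set $\mathcal P_{t-1}$ of distributions on it. Scenario $n$ has a compact convex feasibility set $\mathcal F_n$ and a nonnegative closed convex cost $f_n$ that is finite at some feasible point. The feasible states of stage $t$ lie in a ball $\mathcal X_t\subset\mathbb R^{d_t}$ of diameter $D_t$, with $d_t\ge1$. We take this ball as the state space.

For a finite convex function $\Theta$, define

$$(\mathcal B_t\Theta)(x):=\max_{p\in\mathcal P_{t-1}}\sum_{n\in\mathcal N(t)}p_n\min_{(x',y)\in\mathcal F_n,\ z}\big\{f_n(z,y,x')+\Theta(x')+M_{t-1}\|x-z\|\big\}.$$

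This function is convex and $M_{t-1}$-Lipschitz on $\mathbb R^{d_{t-1}}$. For any constant $a$,

$$\Theta\le\Theta'+a\ \text{ on }\mathcal X_t\quad\Longrightarrow\quad\mathcal B_t\Theta\le\mathcal B_t\Theta'+a.\tag{2}$$

The cost-to-go functions are $\mathcal Q_T:=0$ and $\mathcal Q_{t-1}:=\mathcal B_t\mathcal Q_t$. Let $\varphi(x):=\min\{f_1(x_0,y,x):(x,y)\in\mathcal F_1\}$ be the first stage cost, a proper closed convex function with domain in $\mathcal X_1$. The problem is

$$v^*:=\min_x\ \varphi(x)+\mathcal Q_1(x).$$

This is the regularized problem to which (1) refers. Conditions for exactness of the regularization are given in [20, Section 2.3]. It is exact in all our lower bound instances.

### 2.2 Approximation by Batches of Cuts

In this subsection, $X\subset\mathbb R^d$ is a ball of diameter $D$, and $f:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz. A *cut* at $y$ is a function $f(y)+\langle g,\cdot-y\rangle$ with $g\in\partial f(y)$. For a finite set $Y$, let $f_Y$ be the maximum of arbitrarily chosen cuts at the points of $Y$. Put $\Lambda:=\{g:\|g\|\le2M\}$, and let $\omega$ be the volume of the unit ball.

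We measure uncertainty about $f$ by a volume in the space $X\times\Lambda$ of states and slopes. The first lemma uses Minty's change of variables [12].

**Lemma 1.** *For a continuous function $\psi$ on $X$ and $s>0$, the set*

$$G_s(\psi):=\{(x,g)\in X\times\Lambda:\ \psi(z)\ge\psi(x)+\langle g,z-x\rangle-s\ \text{ for all }z\in X\}$$

*has volume at most $\omega^2(2MDs)^{d/2}$.*

*Proof.* Adding the defining inequalities for two members gives $\langle x-x',g-g'\rangle\ge-2s$. Let $\lambda=D/(4M)$. The map $(x,g)\mapsto(x+\lambda g,g)$ preserves volume, and its first component lies in a ball of radius $D$. Two members with the same first component satisfy $\lambda\|g-g'\|^2\le2s$. By the isodiametric inequality, each fiber has volume at most $\omega(2Ms/D)^{d/2}$. Integration gives the claim. □

Suppose we know that $\ell\le f\le u$ on $X$. Here $\ell:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz, and $u:X\to\mathbb R\cup\{+\infty\}$ is finite somewhere. Define

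$$\Phi(x,g):=\sup_{z\in X}\{\ell(x)+\langle g,z-x\rangle-u(z)\},\qquad\Gamma_s(x):=\{g\in\Lambda:\Phi(x,g)\le s\},$$

and let $W_s:=\{(x,g):x\in X,\ g\in\Gamma_s(x)\}$. The sets $\Gamma_s(x)$ are compact and convex. For $x\in X$, both $\partial f(x)$ and $\partial\ell(x)$ lie in $\Gamma_0(x)$.

We use two published inequalities. Every convex body $K\subset\mathbb R^d$ satisfies $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$ [18]. Every origin-symmetric convex body $K$ and its polar satisfy $\operatorname{vol}K\operatorname{vol}K^\circ\ge\pi^d/d!$, which is Kuperberg's form [9] of the Bourgain–Milman inequality [4]. Since $\omega^2\le(2\pi)^d/d!$, every convex body satisfies

$$\operatorname{vol}K\cdot\operatorname{vol}\big((K-K)^\circ\big)\ge8^{-d}\omega^2.\tag{3}$$

**Lemma 2.** *Let $0<s\le MD/2$. There is a set $Y\subset X$, determined by $\ell,u,s$ without further knowledge of $f$, such that $f-f_Y\le5s$ on $X$ and*

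$$|Y|\le(64/s)^d\,\omega^{-2}\operatorname{vol}W_{2s}.$$

*Proof.* For $x\in X$, fix $g_x\in\partial\ell(x)$ and define the seminorm

$$|v|_x:=s^{-1}\max\{\langle g-g',v\rangle:\ g,g'\in\Gamma_s(x)\}.$$

The subgradient inequality for $\ell$ gives

$$\Phi(x,g)\le\Phi(y,g)+\langle g-g_x,y-x\rangle.\tag{4}$$

*Step 1: nearby seminorms are comparable.* We claim that for $x,y\in X$ with $|y-x|_x\le1/2$,

$$\Gamma_{s/2}(y)\subset\Gamma_s(x)\subset\Gamma_{3s/2}(y),\qquad|\cdot|_y\le2|\cdot|_x,\qquad|\cdot|_x\le\tfrac32|\cdot|_y.\tag{5}$$

Let $g\in\Gamma_{s/2}(y)$, and suppose that $a:=\Phi(x,g)>s$. As $\Phi(x,\cdot)$ is convex and $\Phi(x,g_x)\le0$, the point $g_x+(s/a)(g-g_x)$ lies in $\Gamma_s(x)$. Hence $\langle g-g_x,y-x\rangle\le a/2$. Now (4) gives $a\le s/2+a/2$, a contradiction. This proves the first inclusion.

In particular, $g_y\in\Gamma_s(x)$. The second inclusion then follows from (4) with $x$ and $y$ exchanged. Finally, convexity gives $\Gamma_a(y)-g_y\subset(a/b)(\Gamma_b(y)-g_y)$ for $a\ge b>0$. Together with the inclusions, this yields the two inequalities.

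*Step 2: selection.* Let $X'$ be the concentric ball of radius $D/2-s/M$. Choose a finite set $Z\subset X'$ such that every point of $X$ is within distance $2s/M$ of $Z$. Scan $Z$, and put $z$ into $Y$ if $|z-y|_y>1/2$ for every $y$ already in $Y$.

Every $z\in Z$ then has some $y\in Y$ with $|z-y|_y\le1/2$. Let $g\in\partial f(z)$, and let $g'$ be the slope of the cut at $y$. Both lie in $\Gamma_s(y)$ by (5), so

$$f(z)-f_Y(z)\le\langle g-g',z-y\rangle\le s/2.$$

Since $f-f_Y$ is $2M$-Lipschitz, it is at most $5s$ on $X$.

*Step 3: counting.* For $y\in Y$, let $E_y:=\{z:|z-y|_y\le1/8\}$. We first check that $E_y\subset X$. If $z\notin X$, some unit vector $\xi$ satisfies

$$\langle\xi,z-y\rangle>a:=\max_{x\in X}\langle\xi,x-y\rangle\ge s/M.$$

Then $g_y+(s/a)\xi\in\Gamma_s(y)$, and so $|z-y|_y>1$. In particular $E_y$ is bounded, so $\Gamma_s(y)$ has nonempty interior.

The sets $E_y$ are disjoint. Indeed, suppose that $y$ was selected before $y'$ and that $z\in E_y\cap E_{y'}$. By (5),

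$$|z-y'|_y\le\tfrac32|z-y'|_z\le3|z-y'|_{y'}\le\tfrac38.$$

Hence $|y'-y|_y\le1/2$, contrary to the selection rule.

By (5), the disjoint products $E_y\times\Gamma_s(y)$ lie in $W_{2s}$. Since $E_y-y=(s/8)(\Gamma_s(y)-\Gamma_s(y))^\circ$, each has volume at least $(s/64)^d\omega^2$ by (3). □

A *batch* is a set of points that are all chosen before any of their cuts is seen.

**Proposition 1.** *Let $0<\eta\le MD$. One can guarantee $0\le f-f_Y\le\eta$ on $X$ in each of the following ways, using only points of $X$.*

*(a) By one batch of at most $(3MD/\eta)^d$ points.*

*(b) By one batch of at most $(640\sqrt{MDe}/\eta)^d$ points, if a convex $M$-Lipschitz function $\ell$ and a number $e\ge\eta$ with $\ell\le f\le\ell+e$ on $X$ are known.*

*(c) By two batches, the first of them random, with at most $(CMD/\eta)^{d/2}$ points in expectation. The error bound holds for every outcome.*

*Proof.* For (a), take an $\eta/(2M)$-net of $X$ with at most $(1+2MD/\eta)^d$ points.

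Let $s=\eta/5$. For (b), take $u=\ell+e$. Then $W_{2s}\subset G_{2e}(\ell)$, and Lemmas 1 and 2 give the bound.

For (c), let $n=\lceil(MD/\eta)^{d/2}\rceil$ and $V=\operatorname{vol}X$. The first batch consists of $2n$ independent uniform points of $X$. Let $\ell$ be the maximum of their cuts. Let $u$ equal $f$ at these points and $+\infty$ elsewhere. The second batch is the set $Y$ of Lemma 2. It remains to bound $\mathbb E\operatorname{vol}W_{2s}$.

Fix $g\in\Lambda$ and put $\psi=f-\langle g,\cdot\rangle$. Let $\psi^*$ be its minimum on $X$, and let $m$ be its minimum over the first $n$ sample points. Define

$$A=\{x\in X:\psi(x)\le m+2s\},\qquad S_g=\{x\in X:\psi(x)\le\psi^*+2s\}.$$

Shrink $A$ by the factor $1/2$ towards a minimizer of $\psi$ on $X$. On the image, $\psi\le(\psi^*+m+2s)/2$. The image therefore lies in $S_g$ if $m\le\psi^*+2s$, and in $\{\psi<m\}$ otherwise. By exchangeability, a new uniform point lies in $\{\psi<m\}$ with probability at most $1/(n+1)$. Thus

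$$\mathbb E\operatorname{vol}A\le2^d(\operatorname{vol}S_g+V/n).\tag{6}$$

Let $U(x)$ be the set of points $y\in X$ at which $\psi$ is differentiable and $\langle\nabla\psi(y),x-y\rangle\ge0$. For $v\ge0$, let $X_v=\{x\in X:\operatorname{vol}U(x)\le v\}$. For almost every pair $x,x'\in X$, the function $\psi$ is differentiable at the midpoint. That midpoint then belongs to $U(x)$ or to $U(x')$. Integrating over pairs in $X_v$ gives $(\operatorname{vol}X_v)^2\le2\cdot2^dv\operatorname{vol}X_v$, so

$$\operatorname{vol}X_v\le2^{d+1}v.\tag{7}$$

If $(x,g)\in W_{2s}$, then $\ell(x)-\langle g,x\rangle\le m+2s$. A sample point $y\in U(x)\setminus A$ would instead give $\ell(x)-\langle g,x\rangle\ge\psi(y)>m+2s$. Hence the last $n$ sample points must all miss $U(x)\setminus A$. Conditionally on the first $n$ points, the expected volume of the section of $W_{2s}$ at $g$ is therefore at most

$$\int_X\exp\!\Big(-\frac nV\big(\operatorname{vol}U(x)-\operatorname{vol}A\big)_+\Big)dx=\int_0^\infty\exp(-\tau)\operatorname{vol}X_{\operatorname{vol}A+\tau V/n}\,d\tau.$$

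By (7), this is at most $2^{d+1}(\operatorname{vol}A+V/n)$.

Now apply (6) and integrate over $g\in\Lambda$. The sets $S_g$ are the sections of $G_{2s}(f)$, and $V\operatorname{vol}\Lambda=\omega^2(MD)^d$. Lemma 1 gives

$$\mathbb E\operatorname{vol}W_{2s}\le4^{d+1}\omega^2\big((4MDs)^{d/2}+(MD)^d/n\big)\le8\cdot4^d\omega^2(MD\eta)^{d/2}.$$

By Lemma 2, $\mathbb E|Y|\le8\cdot1280^d(MD/\eta)^{d/2}$. □

## 3 Algorithms and Complexity Analysis

### 3.1 Single Stage Subproblem Oracles and Rounds

**Definition 1** (Exact oracle). *For $2\le t\le T$, the stage $t$ oracle receives $x\in\mathcal X_{t-1}$ and a finite convex function $\Theta$. It returns a cut of $\mathcal B_t\Theta$ at $x$.*

Such a cut is obtained by solving the scenario subproblems and averaging their cuts under a worst-case distribution, as in [20, Algorithm 1]. The abstract oracle of [20, Definition 2] also admits cuts that are inexact by the current approximation gap. Our upper bounds require exact cuts.

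**Definition 2** (Rounds and accuracy). *An algorithm knows $T$, the balls $\mathcal X_t$, the factors $M_t$ and the function $\varphi$. In each round it submits finitely many evaluations, at any stages, chosen from its random bits and the answers of earlier rounds. It solves the problem to accuracy $\varepsilon$ if, with probability one, it returns a point $x_1$ and numbers $\mathrm{LB},\mathrm{UB}$ with*

$$\mathrm{LB}\le v^*\le\varphi(x_1)+\mathcal Q_1(x_1)\le\mathrm{UB}\le\mathrm{LB}+\varepsilon.$$

We write $\#\mathrm{Eval}$ for the total number of evaluations. An instance is *uniform* if $d_t=d$, $D_t=D$ and $M_t=M$ for all $t<T$.

### 3.2 Batched Dual Dynamic Programming Algorithms

The first algorithm completes each stage before it turns to the preceding one.

**Algorithm 1** (Two-batch DDP). The input consists of tolerances $0<\eta_t\le M_tD_t$ with $\sum_{t<T}\eta_t\le\varepsilon$.

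1. Set $L_T=0$.
2. For $t=T,\dots,2$, apply Proposition 1(c) to $f=\mathcal B_tL_t$ on $\mathcal X_{t-1}$ with tolerance $\eta_{t-1}$. Set $L_{t-1}=f_Y$.
3. Return a minimizer of $\varphi+L_1$, the minimum value as $\mathrm{LB}$, and $\mathrm{UB}=\mathrm{LB}+\varepsilon$.

The second algorithm runs $k+1$ backward passes of increasing accuracy. Each pass trails the preceding one by a single round.

**Algorithm 2** (Pipelined DDP). The input consists of a uniform instance, an integer $k\ge0$, and $0<\varepsilon\le MD$.

1. Put $\gamma=(MD/\varepsilon)^{1/(2-2^{-k})}$. For $0\le i\le k$, set $e_i=MD\,\gamma^{-(2-2^{-i})}$ and $L^i_T=0$.
2. For $0\le i\le k$ and $2\le t\le T$, approximate $f=\mathcal B_tL^i_t$ in round $T-t+1+i$ with tolerance $e_i/(T-1)$, and set $L^i_{t-1}=f_Y$.
   - If $i=0$, use Proposition 1(a).
   - If $i\ge1$, use Proposition 1(b) with $\ell=L^{i-1}_{t-1}-e_{i-1}$ and $e=2e_{i-1}$.
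3. Finish as in Algorithm 1, using $L^k_1$.

### 3.3 Complexity Upper Bounds

**Theorem 1.** *With exact oracles, Algorithm 1 solves the problem to accuracy $\varepsilon$ in $2(T-1)$ rounds, and*

$$\mathbb E\,\#\mathrm{Eval}\le\sum_{t=1}^{T-1}\Big(\frac{CM_tD_t}{\eta_t}\Big)^{d_t/2}.$$

*Proof.* By (2) and backward induction, $0\le\mathcal Q_t-L_t\le\eta_t+\dots+\eta_{T-1}$ on $\mathcal X_t$. The case $t=1$ shows that the output is correct. The counts follow from Proposition 1(c). □

Randomization serves only to save rounds. One may instead start with Proposition 1(a) at tolerance $M_tD_t$ and halve the tolerance repeatedly by Proposition 1(b). The bounds on the batch sizes form a geometric series. The bound of Theorem 1 then holds deterministically, with $1+\lceil\log_2(M_tD_t/\eta_t)\rceil$ rounds spent on $L_t$.

Since $\varphi+\mathcal Q_1$ only has to be minimized, one round of Algorithm 1 can be saved.

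**Proposition 2.** *Let $T\ge3$ and $\varepsilon\le MD$. With exact oracles, uniform instances can be solved to accuracy $\varepsilon$ in $2T-3$ rounds with $\mathbb E\,\#\mathrm{Eval}\le T(CTMD/\varepsilon)^{d/2}$.*

*Proof.* Put $\eta=\varepsilon/(T-1)$ and $e=\sqrt{MD\eta}\ge\eta$. Run Algorithm 1 with all tolerances equal to $\eta$ until it produces $L_2$ in round $2T-4$. Add two batches from Proposition 1(a), each with tolerance $e$:

- in round $2T-5$, approximate $\mathcal B_3L_3$ by a function $L_2'$;
- in round $2T-4$, approximate $\mathcal B_2L_2'$ by a function $L_1'$.

Each has at most $(9MD/\eta)^{d/2}$ points. We have $|L_2-L_2'|\le e$ on $\mathcal X_2$, and hence $|\mathcal B_2L_2-L_1'|\le2e$ on $\mathcal X_1$.

Let $\Psi=\varphi+\mathcal B_2L_2$ and $\Psi'=\varphi+L_1'$. The compact convex set $Z=\{\Psi'\le\min\Psi'+4e\}$ is known to the algorithm. It contains a minimizer $x^*$ of $\Psi$, and $\Psi\le\min\Psi+8e$ on $Z$.

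Take volumes in the affine hull of $Z$. By Fubini's theorem,

$$\int_Z\operatorname{vol}(Z\cap(2z-Z))\,dz\ge2^{-d}(\operatorname{vol}Z)^2.$$

So for some $z\in Z$, the symmetric set $Z_0=(Z-z)\cap(z-Z)$ has volume at least $2^{-d}\operatorname{vol}Z$.

Let $\theta=\eta/(8e)$. Choose a maximal set $Y\subset Z$ such that $y-y'\notin\theta Z_0$ for distinct $y,y'\in Y$. The sets $y+(\theta/2)Z_0$ are disjoint and lie in $Z+(\theta/2)(Z-z)$. Therefore

$$|Y|\le2^d(1+2/\theta)^d\le34^d(MD/\eta)^{d/2}.$$

By maximality, some $y\in Y$ lies in $x^*+\theta(z-x^*)+\theta Z_0\subset x^*+\theta(Z-x^*)$. Convexity gives $\Psi(y)\le\min\Psi+\eta$.

In round $2T-3$, evaluate $\Psi$ on $Y$ and return the best point $x_1$. Since $0\le\mathcal Q_1-\mathcal B_2L_2\le(T-2)\eta$, the bounds $\mathrm{LB}=\Psi(x_1)-\eta$ and $\mathrm{UB}=\Psi(x_1)+(T-2)\eta$ are valid. □

**Theorem 2.** *Let $k\ge0$ and $\varepsilon\le MD$. With exact oracles, Algorithm 2 solves uniform instances to accuracy $\varepsilon$ in $T-1+k$ rounds, and*

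$$\#\mathrm{Eval}\le(k+1)\,T\,(1000\,T)^d\Big(\frac{MD}{\varepsilon}\Big)^{d/(2-2^{-k})}.$$

*Proof.* The functions $L^i_t$ and $L^{i-1}_{t-1}$ are available after round $T-t+i$, so the schedule is feasible. We show by induction on the round that

$$0\le\mathcal Q_t-L^i_t\le\frac{T-t}{T-1}\,e_i\quad\text{on }\mathcal X_t.\tag{8}$$

By (2) and the induction hypothesis, $f=\mathcal B_tL^i_t$ satisfies $\mathcal Q_{t-1}-e_i\le f\le\mathcal Q_{t-1}$. For $i\ge1$ we have $e_i\le e_{i-1}$, and so $|f-L^{i-1}_{t-1}|\le e_{i-1}$ on $\mathcal X_{t-1}$. Thus Proposition 1 applies as prescribed. It adds an error of at most $e_i/(T-1)$, which proves (8) for $L^i_{t-1}$. As $e_k=\varepsilon$, the output is correct.

Finally, $MD/e_0=\gamma$, and $\sqrt{MDe_{i-1}}/e_i=\gamma$ for $i\ge1$. Each of the $(k+1)(T-1)$ batches therefore has at most $(640\sqrt2\,T\gamma)^d$ points. □

### 3.4 Complexity Lower Bounds

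We construct instances in which each cost-to-go function encodes a random key. The next key stays hidden unless the oracle is given a function that encodes the current one. Some keys take one round to read. Others sit at the tips of randomly placed cones and take two.

Let $T\ge3$. By scaling, we may assume that $M=1$ and that each $\mathcal X_t$ is the unit ball. The accuracy becomes $\varepsilon'=2\varepsilon/(MD)$.

A volume comparison shows that a ball of radius $a$ contains $m$ points at mutual distance at least $am^{-1/d}$. Given $m$, put $r=m^{-1/d}/2$. Choose $g_1,\dots,g_m$ of norm at most $1/2$ and at mutual distance at least $r$, and define the affine functions

$$a_j(x):=\tfrac12\|x\|^2-\tfrac12\|x-g_j\|^2.\tag{9}$$

The *profile* of a convex function $\Theta$ is the vector $v(\Theta)$ with entries $v_j(\Theta)=\min_{\|x\|\le1}(\Theta-a_j)(x)$.

Suppose that $m=4Tn$, and split the indices into $n$ groups of size $4T$. A *key* is a set $S$ containing one index from each group. Let $p^S$ be the uniform distribution on $S$. With $S$ a uniformly random key and $\beta=\exp(-n/(2T))$, define

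$$\mathcal P^0:=\big\{\mathbb E[Z(S)p^S]:\ 0\le Z\le1/\beta,\ \mathbb EZ(S)=1\big\},\qquad\rho(v):=\max_{p\in\mathcal P^0}\langle p,v\rangle.$$

Thus $\rho(v)$ is a conditional value-at-risk [17] of $\langle p^S,v\rangle$.

**Lemma 3.** *For every $v$, we have $\Pr\{\langle p^S,v\rangle>\rho(v)\}<\beta$. For every key $S'$, we have $0\le\rho(\mathbf 1_{S'})\le1/T$.*

*Proof.* If the event had probability at least $\beta$, its normalized indicator would be an admissible $Z$ with value above $\rho(v)$. This is impossible.

Next, $n\langle p^S,\mathbf 1_{S'}\rangle=|S\cap S'|$ is binomial with parameters $n$ and $1/(4T)$. Hence $\mathbb E\exp|S\cap S'|\le\exp(n/(2T))$. For admissible $Z$, Jensen's inequality gives

$$\exp\big(\mathbb E[Z\,|S\cap S'|]\big)\le\beta^{-1}\,\mathbb E\exp|S\cap S'|\le\exp(n/T).\qquad\square$$

**The layers.** Fix integers $N\ge1$ and $0\le q\le T-2$. Set

$$H=400T^3N,\qquad m_0=4T\lceil4T\ln(25TN)\rceil,\qquad K_i=\big\lceil\sqrt{H/m_i}\,\big\rceil^2,\qquad m_{i+1}=4^dm_i\sqrt{K_i}.$$

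Every $m_i$ is a multiple of $m_0$, and $m_0\le H$. Since $m_{i+1}\le4^d(\sqrt{Hm_i}+m_i)$, induction gives

$$m_q\le8^{dq}H^{1-2^{-q}}m_0^{2^{-q}}.\tag{10}$$

For $1\le t\le T-1$, layer $t$ has a public finite family $\mathcal A_t$ of convex 1-Lipschitz functions, called *pieces*, and a hidden subfamily $\mathcal A_t^*$. Each layer $t\ge2$ has its own $m$, its own functions (9), and a hidden key $S_t$.

- *Plain layers*, $q+2\le t\le T-1$. Take $m=m_0$. The pieces are the $a_j$, and $\mathcal A_t^*=\{a_j:j\in S_t\}$.
- *Conical layers*, $2\le t\le q+1$. With $i=q+1-t$, take $m=m_i$, $K=K_i$ and $b=r^2K^{-1/d}/48$. For each $j$, fix $K$ candidate points within distance $r/4$ of $g_j$ and at mutual distance at least $rK^{-1/d}/4$. The pieces are the *flats* $a_j+b$ and the *cones* $a_j+\frac r4\|\cdot-w\|$, where $w$ is a candidate for $j$. The hidden subfamily contains the flats with $j\in S_t$ and, for every $j$, one cone with apex $w_j$.
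- *Layer 1.* Put $\nu=m_q^{-2/d}/64$. The pieces are $\pm\nu x^{(1)}$, where $x^{(1)}$ is the first coordinate. The hidden piece is $\zeta\nu x^{(1)}$, with $\zeta\in\{-1,1\}$.

All keys, all apexes and the sign $\zeta$ are independent and uniform. Write $\bar h_t$ for the pointwise maximum of $\mathcal A_t$, and $F_t$ for that of $\mathcal A_t^*$. Then $F_t\le\bar h_t$, and $\bar h_t$ is public.

**The stages.** The first stage cost is zero on the unit ball.

Stage $t$, for $2\le t\le T-1$, has scenarios $(h,j)$. Here $h$ is a piece of layer $t-1$ or the function $\bar h_{t-1}$, and $j$ is an index of layer $t$. The cost is $h(z)-a_j(x')$, and the constraint is $\|x'\|\le1$. The ambiguity set is the convex hull of the product distributions

$$\delta_{\bar h_{t-1}}\otimes p\quad(p\in\mathcal P^0)\qquad\text{and}\qquad\delta_h\otimes p^{S_t}\quad(h\in\mathcal A_{t-1}^*).$$

Since the pieces are 1-Lipschitz, the choice $z=x$ is optimal in each subproblem. Consequently,

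$$\mathcal B_t\Theta=\max\big\{\bar h_{t-1}+\rho(v(\Theta)),\ \ F_{t-1}+\langle p^{S_t},v(\Theta)\rangle\big\}.\tag{11}$$

Stage $T$ has the single feasible state $0$. It has one scenario of cost $\bar h_{T-1}(z)$ and, for each $h\in\mathcal A_{T-1}$, one scenario of cost $h(z)+\mu_T$, where $\mu_T=m_0^{-2/d}/8$. Its ambiguity set consists of all distributions supported on the first scenario and those with $h\in\mathcal A_{T-1}^*$.

To make the costs nonnegative, replace each $h$ by $\max\{h,-1\}$ and add 2. On a neighborhood of the unit ball this changes only additive constants, which we suppress. Only the ambiguity sets depend on the hidden data.

**Lemma 4.** *On the unit ball, $\mathcal Q_1(x)=\mathrm{const}+\zeta\nu x^{(1)}$.*

*Proof.* We show by backward induction that on the unit ball

$$\mathcal Q_t=\mathrm{const}+\max\{\bar h_t,\ F_t+\mu_{t+1}\},\tag{12}$$

with numbers $\mu_{t+1}$ that satisfy

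$$\begin{aligned}(1-1/T)^{T-1-t}\mu_T\le\mu_{t+1}\le\mu_T&\qquad\text{if }t\ge q+1,\\ \mu_{t+1}\ge m_{q+1-t}^{-2/d}/32&\qquad\text{if }t\le q+1.\end{aligned}\tag{13}$$

At $t=q+1$ the first line implies the second, because $(1-1/T)^{T-1}\ge1/3$. The case $t=T-1$ holds by construction. Assume the claim for some $t\ge2$. We compute the profile of $\mathcal Q_t$, dropping the constant in (12).

In a plain layer, $\mu_{t+1}\le r^2/2$, and $a_i(g_j)\le a_j(g_j)-r^2/2$ for $i\ne j$. So $\mathcal Q_t-a_j\ge\mu_{t+1}\mathbf 1_{S_t}(j)$, with equality at $g_j$.

In a conical layer, $\mu_{t+1}\ge r^2/8$, and $\mathcal Q_t-a_j\ge\mu_{t+1}+b\,\mathbf 1_{S_t}(j)$ everywhere. We check that equality holds at $w_j$. For $i\ne j$, put $\Delta=\|w_j-g_i\|\ge3r/4$. Then

$$a_i(w_j)-a_j(w_j)\le-\tfrac12\big(\Delta-\tfrac r4\big)\big(\Delta+\tfrac r4\big)\le-\tfrac r4\big(\Delta+\tfrac r4\big).$$

Hence every piece with index $i\ne j$ is at most $a_j$ at $w_j$. Every piece with index $j$ is at most $a_j+r^2/8$ there. Therefore $\bar h_t(w_j)\le a_j(w_j)+\mu_{t+1}$ and $F_t(w_j)=a_j(w_j)+b\,\mathbf 1_{S_t}(j)$, as required.

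In both cases $v(\mathcal Q_t)=\mathrm{const}+e\,\mathbf 1_{S_t}$. Here $e=\mu_{t+1}$ in a plain layer, and $e=b=m_{q+2-t}^{-2/d}/12$ in a conical layer. By (11), formula (12) holds for $t-1$ with $\mu_t=e(1-\rho(\mathbf 1_{S_t}))$. Lemma 3 gives $(1-1/T)e\le\mu_t\le e$, which proves (13) for $t-1$.

Finally, $\mu_2\ge2\nu$. So for $t=1$, the second term in (12) attains the maximum throughout the unit ball. □

**Theorem 3.** *Let $T\ge3$, $d\ge1$ and $0\le q\le T-2$. Consider a randomized algorithm that uses at most $T-2+q$ rounds and at most $N\ge1$ evaluations. Suppose that, for every uniform instance and every exact oracle, it returns an $\varepsilon$-optimal first stage solution with probability at least $2/3$. Then*

$$\big(400T^3N\big)^{1-2^{-q}}\big(20T^2\ln(25TN)\big)^{2^{-q}}\ge\Big(\frac{MD}{2\cdot64^{q+1}\varepsilon}\Big)^{d/2}.\tag{14}$$

*This holds even if all costs and feasibility sets are known, and each evaluation also returns a worst-case distribution.*

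*Proof.* By (10) and the bound $m_0\le20T^2\ln(25TN)$, it suffices to show that $\varepsilon'\ge\nu$. Suppose that $\varepsilon'<\nu$. By Lemma 4, every $\varepsilon'$-optimal point has $\zeta x^{(1)}<0$. Fix the random bits of the algorithm. We show that it finds such a point with probability less than $2/3$ over the hidden data.

*Step 1: the oracle.* Say that an evaluation at stage $t<T$ *opens* the stage if $\langle p^{S_t},v(\Theta)\rangle>\rho(v(\Theta))$. If it does not, the first term of (11) attains the maximum. The oracle then answers from that term by a fixed rule that uses only public data. We call this the *closed answer*.

In all other cases, including stage $T$, the oracle selects the first maximizing member of $\mathcal A_{t-1}^*\cup\{\bar h_{t-1}\}$ in a fixed public order. It returns the value, a fixed subgradient of that function, and the corresponding distribution.

*Step 2: a comparison run.* Put $\tau_T=0$. Let $\tau_t=\tau_{t+1}+1$ if layer $t$ is plain, and $\tau_t=\tau_{t+1}+2$ if it is conical. Then $\tau_2=T-2+q$.

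In the comparison run, stage $t$ gives closed answers through round $\tau_t$ and true answers afterwards. We stop this run if the algorithm is undefined on the transcript or would exceed its budgets. Stage 2 gives only closed answers, so the run is independent of $\zeta$.

Let $E_t$ be the event that, in the comparison run, an evaluation in a round at most $\tau_t$ opens stage $t$. If none of $E_2,\dots,E_{T-1}$ occurs, the comparison run coincides with the true run.

*Step 3: plain layers.* The hidden data of layer $t$ enter only stages $t$ and $t+1$. They do not influence any answer through round $\tau_{t+1}$. The inputs submitted through round $\tau_{t+1}+1$ are therefore independent of these data. For a plain layer this covers all rounds up to $\tau_t$. Since $n\ge4T\ln(25TN)$, Lemma 3 gives $\Pr(E_t)\le N\beta\le1/(25T)$.

*Step 4: conical layers.* Let $J$ be the set of indices $j$ such that some state submitted to stage $t+1$ in round $\tau_{t+1}+1$ is within distance $4b/r=rK^{-1/d}/12$ of $w_j$. These states are independent of the apexes of layer $t$. Each of them is that close to at most one candidate. Hence $\mathbb E|J|\le N/K$, and Markov's inequality gives

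$$\Pr\Big\{|J|>\frac n{4T}\Big\}\le\frac{16T^2N}{Km}\le\frac{16T^2N}{H}=\frac1{25T}.$$

Now fix all hidden data except $S_t$. This determines $J$. For $j\notin J$, the flat $a_j+b$ lies strictly below the cone with apex $w_j$ at all of the states just considered. So the answers through round $\tau_{t+1}+1$ depend on $S_t$ only through $S_t\cap J$.

As $S_t$ varies, all inputs submitted through round $\tau_t=\tau_{t+1}+2$ thus belong to one fixed list of length at most $N2^{|J|}$. If $|J|\le n/(4T)$, Lemma 3 bounds the conditional probability of $E_t$ by

$$N2^{|J|}\beta\le N\exp\big(-n/(4T)\big)\le\frac1{25T}.$$

Therefore $\Pr(E_t)\le2/(25T)$.

Summing over $t$, the two runs differ with probability less than $2/25$. The success probability is at most $1/2+2/25<2/3$, a contradiction. □

The oracle of [20, Algorithm 1] takes both an under-approximation and an over-approximation. Its output is determined by the public data and two simultaneous exact evaluations. Theorem 3 therefore covers that oracle, with $N$ replaced by $2N$.

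To complete the trade-off, we need a bound that is valid for any number of rounds. It follows the idea of [20, Theorem 3], with a paraboloid in place of a sphere.

**Proposition 3.** *Let $T\ge3$. Every algorithm that solves all uniform instances to accuracy $\varepsilon$, in the sense of Definition 2, satisfies on some instance, almost surely,*

$$\#\mathrm{Eval}\ge\frac{T-2}2\,m,\qquad\text{where }m=\Big\lfloor\Big(\frac{(T-2)MD}{150\,\varepsilon}\Big)^{d/2}\Big\rfloor.$$

*Proof.* Assume $m\ge1$, use the functions (9), and put $b=r^2/9$. Then $b>2\varepsilon'/(T-2)$. Let $\psi(x)$ equal $\|x\|^2/2$ on the unit ball and $\|x\|-1/2$ outside it.

The first stage cost is zero. Stage $t\ge2$ has scenarios $j=1,\dots,m$, with costs $F_{t-1}(z)-a_j(x')+1$ and constraint $\|x'\|\le1$. Its ambiguity set is the whole simplex. Here $F_1=0$, and each of $F_2,\dots,F_{T-1}$ is either $\psi$ or $\max\{\psi,a_i+b\}$ for some $i$.

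The number $\max_jv_j(F_t)$ is $0$ in the first case and $b$ in the second. So each modified function raises $v^*$ by exactly $b$. The modification with index $i$ is confined to the closed ball of radius $\sqrt{2b}<r/2$ around $g_i$, and these $m$ balls are disjoint.

Run the algorithm on the unmodified instance. If it makes fewer than $(T-2)m/2$ evaluations, more than half of the stages $3,\dots,T$ have a ball that contains no submitted state. Modifying the corresponding functions leaves all answers unchanged and raises $v^*$ by more than $\varepsilon'$. The returned bounds are then wrong on one of the two instances. The family of instances is finite, so this event has probability zero. □

Let $\mathcal E(R,\varepsilon)$ be the infimum of the worst-case expected number of exact evaluations, over all algorithms that solve every uniform instance to accuracy $\varepsilon$ within $R$ rounds. We can now state the main result.

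**Theorem 4.** *Fix $T\ge3$, $d\ge1$, $M$ and $D$. As $\varepsilon\to0$, the following hold.*

*(i) If $1\le R\le T-2$, then $\ln\mathcal E(R,\varepsilon)=\Theta(\varepsilon^{-d/2})$.*

*(ii) If $R=T-1+k$ with $0\le k\le T-3$, and $\alpha=d/(2-2^{-k})$, then $\mathcal E(R,\varepsilon)=O(\varepsilon^{-\alpha})$ and $\mathcal E(R,\varepsilon)=\Omega(\varepsilon^{-\alpha}/\ln(1/\varepsilon))$.*

*(iii) If $R\ge2T-3$, then $\mathcal E(R,\varepsilon)=\Theta(\varepsilon^{-d/2})$. More precisely, for all $\varepsilon\le MD/150$,*

$$T\Big(\frac{c\,TMD}{\varepsilon}\Big)^{d/2}\le\mathcal E(R,\varepsilon)\le T\Big(\frac{C\,TMD}{\varepsilon}\Big)^{d/2}.$$

*Proof.* Part (iii) combines Propositions 2 and 3. The upper bound in (ii) is Theorem 2.

For the lower bounds in (i) and (ii), stop an algorithm once it would exceed three times its worst-case expected number of evaluations. By Markov's inequality, it still succeeds with probability at least $2/3$. With $q=0$, inequality (14) gives $\ln N=\Omega(\varepsilon^{-d/2})$. With $q=k+1$, it gives $N(\ln N)^{1/(2^{k+1}-1)}=\Omega(\varepsilon^{-\alpha})$.

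It remains to prove the upper bound in (i). Let $\eta=\varepsilon/(3T)$, and consider the convex $M$-Lipschitz functions that vanish at the center of $\mathcal X_t$. By Bronshtein's theorem [5], this class has an $\eta$-net of size $\exp(O(\eta^{-d/2}))$ in the uniform norm on $\mathcal X_t$. In a single round, submit every member of the net, at every stage, with every point of the batch from Proposition 1(a).

Now proceed backwards from $L_T=0$ without further evaluations. Given $L_t$, choose a member $\Theta$ of the net and a constant $a$ with $L_t-2\eta\le\Theta+a\le L_t$ on $\mathcal X_t$. Set $L_{t-1}=a+(\mathcal B_t\Theta)_Y$. By (2), each stage adds an error of at most $3\eta$. Hence $0\le\mathcal Q_1-L_1\le\varepsilon$ on $\mathcal X_1$, and we finish as in Algorithm 1. □

## 4 Concluding Remarks

For exact oracles and fixed $T\ge3$ and $d$, we have determined the accuracy exponent of regularized DR-MCO for every number of rounds. Polynomial complexity first becomes possible at $T-1$ rounds, with the exponent $d$ of (1). The best exponent, $d/2$, first becomes possible at $2T-3$ rounds. From there on, the upper and lower bounds also agree in $T$, up to factors $C^d$.

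Three questions remain open. The first is the joint dependence on $T$ and $\varepsilon$ below $2T-3$ rounds, where Theorem 2 carries a factor $T^{d+1}$ that our lower bound lacks. The second is the exact logarithmic factor in Theorem 4(ii). The third is practical performance: we have not charged the work of selecting the batches, optimized the constants, or run numerical tests.

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648, 2023.

[2] D. Ávila, A. Papavasiliou, and N. Löhndorf. Parallel and distributed computing for stochastic dual dynamic programming. *Computational Management Science*, 19:199–226, 2022.

[3] P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

[4] J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 88:319–340, 1987.

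[5] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[7] M. Forcier and V. Leclère. Trajectory following dynamic programming algorithms without finite support assumptions. *Journal of Convex Analysis*, 30, 2023.

[8] A. Georghiou, A. Tsoukalas, and W. Wiesemann. Robust dual dynamic programming. *Operations Research*, 67:813–830, 2019.

[9] G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. *Geometric and Functional Analysis*, 18:870–892, 2008.

[10] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191:717–754, 2022.

[11] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[12] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

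[13] M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142:809–820, 2020.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463, 1994.

[15] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44:660–681, 2016.

[16] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52:359–375, 1991.

[17] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26:1443–1471, 2002.

[18] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 8:220–233, 1957.

[19] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

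[20] S. Zhang and X. A. Sun. On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759. Numbering refers to the version of October 13, 2020.

[21] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.
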